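\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Hyb}{\mathbb{H}}
\newcommand{\Hist}{\mathcal{F}}
\newcommand{\Vocab}{\mathcal{V}}
\newcommand{\Cost}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{Optimal Per-Token Monitoring of the\\ Dominant Fisher Eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
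\maketitle

\begin{abstract}
The dominant eigenvalue of the per-token Fisher Information Matrix has been proposed as a runtime monitor for language models, and approximating it cheaply with controlled error was left open. We determine how many forward and backward passes this takes. For a sequence of $T$ tokens whose Fisher matrices have effective rank at most $r$, approximating all $T$ dominant eigenvalues within a factor $\kappa$ costs
\[
\Theta\bigl(\min\{r,\;T\log r\}/\kappa^{2}\bigr)
\]
passes. This holds for $\kappa$ between an absolute constant and $\min\{\sqrt T,r^{1/3}\}$, and for $T\le\exp(r^{1/3})$. The second term in the minimum is attained by a new algorithm, in which a single power iteration serves order $\kappa^2$ tokens at once. The first is attained by an online estimator that uses only the linear response of the output probabilities to quantization noise. Our principal result is the matching lower bound. It applies to all adaptive algorithms, and even to deciding whether any token should raise an alarm. In particular, on long sequences backpropagation gives no more than a constant-factor advantage over random perturbation of the weights, in the worst case.
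\end{abstract}

\section{Introduction}
\label{sec:intro}

The largest eigenvalue of the Fisher Information Matrix (FIM) measures how far a small change of parameters can move a model's predictions. For random networks, the spectrum of the FIM is well studied \cite{pw,kaa}. For a given network, products with the FIM can be obtained by automatic differentiation \cite{schraudolph}, so the power method approximates one dominant eigenvalue with logarithmically many passes \cite{kw}.

Alekberli and Karimov \cite{ak} propose to track this eigenvalue at \emph{every token} of a generated sequence. They regard the exact signal as intractable and replace it by a heuristic function of the top-$K$ probabilities. They pose as an open problem the construction of an equally cheap surrogate with controlled error.

Their proposal raises a question that does not arise for a single matrix. In an autoregressive model, one pass through the sequence touches all $T$ tokens. However, a forward pass applies the same parameter direction to all of them, and a backward pass returns only the sum of their gradients. How much of the work of $T$ eigenvalue computations can be shared?

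\paragraph{Contributions.} Let $r$ bound the effective rank of the per-token FIMs. One may always take $r$ below the vocabulary size.
\begin{enumerate}[label=(\roman*)]
\item An analysis of an online estimator that achieves approximation factor $\kappa$ from $O(r/\kappa^2+\log T)$ random weight perturbations, with a top-$K$ version that has an explicit error bound (Proposition~\ref{prop:forward}, Corollary~\ref{cor:topk}).
\item A shared power iteration that approximates the eigenvalues of $m$ tokens within a factor $O(\sqrt m)$, using logarithmically many passes in total. It needs no spectral gap and no relation between the tokens (Theorem~\ref{thm:shared}).
\item A lower bound of order $\min\{r,T\log(r/\kappa^2)\}/\kappa^2$ for all adaptive algorithms (Theorem~\ref{thm:lower}).
\item The resulting characterization of the cost up to absolute constants (Theorem~\ref{thm:main}). It also shows that, while the Frobenius norm can be monitored at logarithmic cost, every higher Schatten norm has polynomial cost (Corollary~\ref{cor:schatten}).
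\end{enumerate}

The closest earlier results concern one matrix. For \emph{non-adaptive} sketches, the rate $r/\kappa^2$ is known from work on sketching matrix norms \cite{lnw,lw}; see also \cite{kv}. The estimator in (i) is a cross-data-matrix statistic \cite{ya}, and we claim no novelty for its form or rate. With \emph{adaptive} queries the one-matrix cost at constant accuracy falls to a logarithm, and logarithmic lower bounds for eigenvector and spectral approximation problems are given in \cite{ser,bn}. Diagonal entries and sparse parts of an implicit matrix can be estimated by random probing \cite{bks,amsel}, with entrywise or Frobenius error. These guarantees do not give relative error for the norm of each block.

To our knowledge (ii) and (iii) are new. The lower bound does not follow by adding up one-matrix bounds, since (ii) shows that costs do not add.

\subsection{Motivation and Application: Runtime Monitoring}

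The monitor of \cite{ak} divides the eigenvalue at each token by a calibration baseline and compares the result with a threshold. Our hard instance is this alarm problem: either every token stays below the threshold, or one token at an unknown position exceeds it by a factor $\kappa$. The next-token distributions are identical in the two cases.

Thus no function of the output probabilities alone has a controlled error for all models. With a budget of $N$ passes, the best guaranteed factor is of order $\sqrt{\min\{r,T\log r\}/N}$, in the range covered by Theorem~\ref{thm:main}. On long sequences, an optimal set of probes is supplied by the uniform quantization noise that \cite{ak} study as a source of error.

\section{Preliminaries}
\label{sec:prelim}

Fix weights $\theta\in\R^d$ and a token sequence. Let $p_t=p_\theta(\cdot\mid x_{<t})$, $1\le t\le T$, be strictly positive distributions on a vocabulary $\Vocab$, differentiable in $\theta$. We write $|\cdot|$ for the Euclidean norm, $\norm\cdot$ for the operator norm and $\norm\cdot_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

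\begin{definition}[Per-token FIM]
Let $J_t=2\,\partial\sqrt{p_t}/\partial\theta$, the matrix with rows $\sqrt{p_t(v)}\,\nabla_\theta\log p_t(v)^\top$. Put
\[
F_t=J_t^\top J_t,\qquad \lambda_t=\norm{F_t},\qquad r_t=\norm{F_t}_F^2/\lambda_t^2,
\]
with $r_t=0$ if $F_t=0$. We call $r_t$ the \emph{effective rank}. It satisfies $r_t\le\operatorname{rank}F_t\le|\Vocab|-1$.
\end{definition}

\begin{definition}[Passes]
A \emph{forward pass} maps a chosen $z\in\R^d$ to $(J_1z,\dots,J_Tz)$. A \emph{backward pass} maps chosen vectors $y_1,\dots,y_T$ to $\sum_tJ_t^\top y_t$.
\end{definition}

These are forward-mode and reverse-mode differentiation. Each costs a constant multiple of evaluating the model on the sequence.

\begin{definition}[Cost of monitoring]
A \emph{$\kappa$-monitor} is a randomized algorithm that knows the $p_t$, chooses passes adaptively, and with probability at least $2/3$ outputs numbers satisfying
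\begin{equation}
\lambda_t\le\widehat\lambda_t\le\kappa\lambda_t
\label{eq:goal}
\end{equation}
for all $t$. Computation between passes is unrestricted. For an integer $2\le r\le\min\{d,|\Vocab|-1\}$, let $\Cost(r,T,\kappa)$ be the least number of passes used by a $\kappa$-monitor that is valid whenever $\max_tr_t\le r$.
\end{definition}

Our bounds do not otherwise depend on $d$ or $|\Vocab|$.

We use standard concentration results from \cite{vershynin}: the Bernstein and Hanson--Wright inequalities, concentration on the sphere, and norm bounds for Gaussian and sample covariance matrices. We also use two facts from \cite{bgl}.
\begin{enumerate}[label=(F\arabic*)]
\item (Gaussian log-Sobolev inequality.) If a probability measure $\pi$ has density $h$ with respect to the standard Gaussian measure $\gamma$, then $D_{\rm KL}(\pi\|\gamma)\le\frac12\int|\nabla\log h|^2d\pi$.
\item (Bakry--\'Emery criterion and Herbst argument.) Suppose a probability measure on the unit sphere of $\R^N$ has density proportional to $e^U$, and the Riemannian Hessian of $U$ has norm at most $N-2-\varrho$, where $\varrho>0$. Then $\E e^{f-\E f}\le e^{L^2/(2\varrho)}$ for every $L$-Lipschitz $f$.
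\end{enumerate}

\section{A Forward-Only Monitor from Quantization Noise}
\label{sec:forward}

Let $Z,Z'\in\R^{d\times k}$ have independent entries, all standard Gaussian or all uniform on $[-\sqrt3,\sqrt3]$. With $2k$ forward passes we can compute, for every $t$,
\begin{equation}
\Lambda_t=\frac1k\norm{(J_tZ)^\top(J_tZ')}=\frac1k\norm{Z^\top F_tZ'}.
\label{eq:cross}
\end{equation}

\begin{proposition}[Forward-only approximation]
\label{prop:forward}
For each $t$, with probability at least $1-Ce^{-ck}$,
\[
\tfrac12\lambda_t\le\Lambda_t\le C\lambda_t\bigl(1+\sqrt{r_t/k}\bigr).
\]
\end{proposition}

\begin{proof}
Drop the index $t$. For fixed unit vectors $a,b\in\R^k$, the vector $(Za,Z'b)$ has independent centred sub-Gaussian coordinates. By the Hanson--Wright inequality,
\[
|(Za)^\top F(Z'b)|\le C(\sqrt k\norm F_F+k\lambda)
\]
with probability at least $1-2e^{-6k}$. A union bound over two $\frac14$-nets, each of size at most $9^k$, gives the upper bound.

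For fixed $w$, Bernstein's inequality gives $|Z^\top w|^2\ge k|w|^2/2$ with probability at least $1-2e^{-ck}$, and the same holds for $Z'$. Let $v$ be a unit top eigenvector of $F$. Set $b=Z'^\top v/|Z'^\top v|$ and $w=FZ'b$. Then $w$ is independent of $Z$, and $|w|\ge\ip vw=\lambda|Z'^\top v|$. Applying the Bernstein bound twice gives $\norm{Z^\top FZ'}\ge|Z^\top w|\ge k\lambda/2$.
\end{proof}

\begin{remark}[Relation to quantization]
\label{rem:quant}
In the noise model of \cite{ak}, quantization with step $\Delta$ replaces $\theta$ by $\theta+\sigma z$. Here $\sigma=\Delta/\sqrt{12}$, and $z$ has independent entries uniform on $[-\sqrt3,\sqrt3]$. Since
\[
J_tz=\lim_{\sigma\to0}\frac2\sigma\Bigl(\sqrt{p_{\theta+\sigma z}(\cdot\mid x_{<t})}-\sqrt{p_t}\Bigr),
\]
the statistic \eqref{eq:cross} uses only the linear response of $2k$ independently quantized copies of the model. The directions are fixed in advance, so $\Lambda_t$ is available at generation step $t$.
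\end{remark}

Now keep the $K<|\Vocab|$ most likely tokens under $p_t$ and merge the others into one outcome. Let $\Lambda_t^K$ be the statistic \eqref{eq:cross} for this $(K+1)$-outcome model. It depends only on the top-$K$ probabilities and their responses.

\begin{corollary}[Top-$K$ approximation with controlled error]
\label{cor:topk}
Let $L_t$ be the Jacobian of the logits, and $p_t^{(K+1)}$ the $(K+1)$st largest probability. For each $t$, with probability at least $1-Ce^{-ck}$,
\[
\tfrac12\bigl(\lambda_t-p_t^{(K+1)}\norm{L_t}^2\bigr)\le\Lambda_t^K\le C\lambda_t\bigl(1+\sqrt{K/k}\bigr).
\]
\end{corollary}

\begin{proof}
Let $F_t^K$ be the FIM of the merged model, which has rank at most $K$. For a unit vector $z$ put $f=L_tz$. Then $z^\top F_tz$ is the variance of $f$ under $p_t$, and $z^\top F_t^Kz$ is the variance of its conditional mean given the merged outcome. Hence
\[
0\le z^\top(F_t-F_t^K)z\le\sum_{v\text{ merged}}p_t(v)f_v^2\le p_t^{(K+1)}\norm{L_t}^2.
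\]
Apply Proposition~\ref{prop:forward} to $F_t^K$.
\end{proof}

\section{One Power Iteration for Many Tokens}
\label{sec:shared}

A separate power iteration for token $t$ would need the vector $F_tz$, which takes a backward pass of its own. The length of that vector, however, can be estimated for all tokens together by forward passes. This lets us normalize the vectors without seeing them, and then iterate on a random sum.

\begin{definition}[Shared power iteration]
Fix a set $I$ of at most $m$ tokens and an integer $R\ge1$. Draw a standard Gaussian $z_0\in\R^d$. For $j=0,\dots,R$, do the following.
\begin{enumerate}
\item Draw a fresh standard Gaussian matrix $S_j\in\R^{d\times3}$. With four forward passes compute, for all $t\in I$,
\[
s_{t,j}=|(J_tS_j)^\top J_tz_j|=|S_j^\top F_tz_j|.
\]
\item Draw fresh standard Gaussian numbers $g_{t,j}$. With one backward pass compute
\[
z_{j+1}=\sum_{t\in I}J_t^\top\Bigl(\frac{g_{t,j}}{s_{t,j}}J_tz_j\Bigr)=\sum_{t\in I}g_{t,j}\frac{F_tz_j}{s_{t,j}}.
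\]
\end{enumerate}
Output the geometric means $\bar s_t=(s_{t,1}\cdots s_{t,R})^{1/R}$. Tokens with $s_{t,0}=0$ are removed from $I$ at the start and given the value $0$.
\end{definition}

\begin{theorem}[Shared approximation]
\label{thm:shared}
The shared power iteration uses at most $5(R+1)$ passes. For each $t\in I$ with $r_t\le e^R$, with probability at least $1-6e^{-R}$,
\[
c\lambda_t\le\bar s_t\le C\sqrt m\,\lambda_t.
\]
\end{theorem}

\begin{proof}
Almost surely, the removed tokens are those with $F_t=0$. For the others, \eqref{eq:overlap} below shows inductively that $F_tz_j\ne0$ almost surely. Put
\[
w_{t,j}=F_tz_j/s_{t,j},\qquad \chi_{t,j}=s_{t,j}/|F_tz_j|=1/|w_{t,j}|.
\]
Given everything drawn before $S_j$, the variable $\chi_{t,j}^2$ is chi-squared with three degrees of freedom. In particular its reciprocal has mean one.

\emph{Upper bound.} Under the same conditioning, $|z_{j+1}|^2$ has mean $|I|\le m$. Thus $\E\prod_{j=1}^R|z_j|^2\le m^R$. Also $\E\prod_{j=1}^R\chi_{t,j}^2=3^R$. Since $s_{t,j}\le\lambda_t|z_j|\chi_{t,j}$, Markov's inequality gives $\bar s_t\le e\sqrt{3m}\,\lambda_t$ with probability at least $1-2e^{-R}$.

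\emph{Lower bound.} Let $v$ be a unit top eigenvector of $F_t$, and set
\[
\omega_j=|\ip v{w_{t,j}}|=\lambda_t|\ip v{z_j}|/s_{t,j}.
\]
Given everything drawn before the numbers $g_{\cdot,j}$, the variable $\ip v{z_{j+1}}$ is a centred Gaussian. Its variance is $\sum_{t'\in I}\ip v{w_{t',j}}^2\ge\omega_j^2$, so the other tokens can only increase it. Therefore
\begin{equation}
\frac{s_{t,j+1}}{\lambda_t}\,\omega_{j+1}=|\ip v{z_{j+1}}|\ge|\gamma_j|\,\omega_j,
\label{eq:overlap}
\end{equation}
where $\gamma_0,\gamma_1,\dots$ are independent standard Gaussians. Multiplying these inequalities and using $\omega_R\le1/\chi_{t,R}$ gives
\[
\Bigl(\frac{\bar s_t}{\lambda_t}\Bigr)^R\ge\frac{\lambda_t|\ip v{z_0}|}{s_{t,0}}\;\chi_{t,R}\prod_{j=0}^{R-1}|\gamma_j|.
\]
We have $\E s_{t,0}^2=3r_t\lambda_t^2$ and $\E|\gamma_j|^{-1/2}<\infty$. Hence each of the bounds
\[
|\ip v{z_0}|\ge e^{-R},\quad \chi_{t,R}\ge e^{-R},\quad s_{t,0}\le e^R\sqrt{3r_t}\,\lambda_t,\quad \prod_{j<R}|\gamma_j|\ge e^{-CR}
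\]
fails with probability at most $e^{-R}$. Since $r_t\le e^R$, together they give $\bar s_t\ge c\lambda_t$.
\end{proof}

\section{A Lower Bound for All Adaptive Monitors}
\label{sec:lower}

We will hide a rank-one signal in one of $T$ Gaussian blocks. Planting a signal and bounding the growth of its overlap with the queries is the strategy of \cite{ser}. The difficulty here is that every forward pass reveals a constant amount of information, or more, about the signal. A bound that tracks only total information therefore cannot benefit from large $T$.

We separate the two kinds of pass by introducing a hybrid experiment in which only forward passes see the signal. It reduces to a non-adaptive spiked model below the spectral threshold of \cite{bbp}. The following lemma describes that model. We write $\tr_NB$ for the sum of the $N$ largest eigenvalues of $B$.

\begin{lemma}[Overlaps below the spectral threshold]
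\label{lem:static}
There is an absolute constant $c_1\in(0,\frac12]$ with the following property. Let $\mu\ge1$, $N\ge1$, $\mu^2N\le c_1n$ and $\beta^2=\mu/n$. Let $u\in\R^n$ and $G\in\R^{n\times N}$ be standard Gaussian. Let $\nu$ consist of the first $N$ coordinates of a uniform point on the sphere of radius $\sqrt n$ in $\R^n$. Assume these are independent, and put $Y=\beta u\nu^\top+G$.

Let $A$ and $B$ be positive semidefinite matrices of norm at most one that are functions of $Y$ and of independent randomness. Then for $s\ge1$, each of the bounds
\begin{align}
\nu^\top A\nu&\le C(\tr A+s),\label{eq:nu}\\
u^\top Bu&\le C(\tr B+\mu\tr_NB+\mu s)\label{eq:u}
\end{align}
fails with probability at most $Ce^{-s}$.
\end{lemma}

\begin{proof}
Condition on the independent randomness. By concentration on the sphere, $|\nu|^2\le C(N+s)$ with probability at least $1-Ce^{-s}$. This proves \eqref{eq:nu} when $s\ge N/10$, so assume $N>10s$.

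Given $\nu$, the rows of $Y$ are independent $N(0,I+\beta^2\nu\nu^\top)$ vectors. With probability at least $1-Ce^{-N}$, the sample covariance bound therefore gives
\begin{equation}
|\nu|^2\le CN,\qquad \norm{Y^\top Y-nI}\le C\sqrt{nN}.
\label{eq:good}
\end{equation}
Here we used $n\beta^2|\nu|^2\le C\mu N\le C\sqrt{nN}$.

Condition on values of $Y$ and $\rho=|\nu|$ satisfying \eqref{eq:good}. The prior of $\nu$ is rotation invariant, so $\omega=\nu/\rho$ has conditional density proportional to $\exp(\omega^\top D\omega)$ on the unit sphere, where
\[
D=\frac{\beta^2\rho^2}{2(1+\beta^2\rho^2)}(Y^\top Y-nI),\qquad \norm D\le CN\mu\sqrt{N/n}.
\]
For small $c_1$ we have $\norm D\le N/16$. The Riemannian Hessian of $\omega^\top D\omega$ has norm at most $4\norm D\le N/4$, so (F2) applies with $\varrho=N/2$. The density is even, so $\omega$ has mean zero. Hence $\E[e^{\ip h\nu}\mid Y,\rho]\le e^{C_0|h|^2}$ for all $h$, with an absolute constant $C_0$.

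As in \cite{hkz}, substitute $h=A^{1/2}g/(2\sqrt{C_0})$ and average over a standard Gaussian $g$. This gives
\[
\E\bigl[e^{\nu^\top A\nu/(8C_0)}\mid Y,\rho\bigr]\le\E_g\, e^{g^\top Ag/4}\le e^{\tr A}.
\]
Markov's inequality proves \eqref{eq:nu}.

If $s\ge n/\mu$, then \eqref{eq:u} follows from the tail bound for $|u|^2$. Otherwise, with probability at least $1-Ce^{-s}$, we have $|u|+\norm G\le C\sqrt n$ and $|\nu|^2\le Cn/\mu$. On this event $\beta^2\norm Y^2\le C\mu$. Gaussian conditioning gives
\[
u=\frac{\beta Y\nu}{1+\beta^2|\nu|^2}+\frac g{\sqrt{1+\beta^2|\nu|^2}},
\]
with $g$ standard Gaussian and independent of $(Y,\nu)$. Thus
\[
u^\top Bu\le2\beta^2\norm Y^2\,\nu^\top A\nu+2g^\top Bg,\qquad A=Y^\top BY/\norm Y^2.
\]
This $A$ has $\norm A\le1$ and $\tr A\le\tr_NB$. Apply \eqref{eq:nu} to the first term and the Hanson--Wright inequality to the second.
\end{proof}

\begin{theorem}[Adaptive lower bound]
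\label{thm:lower}
Let $\kappa\ge1$ and $C\kappa^2\le r\le\min\{d,|\Vocab|-1\}$, and prescribe any strictly positive $p_1,\dots,p_T$. Consider models with these output distributions and with $\operatorname{rank}F_t\le r$ for all $t$. Suppose that, on every such model and for each individual $t$, an algorithm satisfies \eqref{eq:goal} with probability at least $2/3$. Then it uses more than
\begin{equation}
c\,\frac{\min\{r,\;T\log(r/\kappa^2)\}}{\kappa^2}
\label{eq:lower}
\end{equation}
passes. If $T\le e^{r/4}$, the same bound holds for distinguishing $\max_t\lambda_t\le\lambda_*$ from $\max_t\lambda_t>\kappa\lambda_*$ with probability $2/3$, where $\lambda_*>0$ is a given threshold.
\end{theorem}

\begin{proof}
Put $n=r$, $\mu=200\kappa$ and $\beta^2=\mu/n$. Suppose the number $N$ of passes is at most \eqref{eq:lower}. For any small absolute constant $\varepsilon\le c_1$, the constants in the theorem can be chosen so that
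\begin{equation}
\mu^2N\le\varepsilon n,\qquad \mu^2N/T\le\varepsilon\log(n/\mu^2),\qquad \mu^2\le\varepsilon n.
\label{eq:small}
\end{equation}

\medskip\noindent\emph{Step 1: the hard instances.}
Let $M\in\R^{Tn\times n}$ have blocks $M_1,\dots,M_T\in\R^{n\times n}$. Choose linear isometries $O_t:\R^n\to(\sqrt{p_t})^\perp$, and let $\Pi:\R^d\to\R^n$ select the first $n$ coordinates. Define the logits at weights $\theta'$ by
\begin{equation}
\log p_t+\operatorname{diag}(p_t)^{-1/2}O_tM_t\Pi(\theta'-\theta).
\label{eq:model}
\end{equation}
At $\theta$ this model has output distributions $p_t$, and $J_t=O_tM_t\Pi$. Hence $\lambda_t=\norm{M_t}^2$, and each pass is simulated by one product with $M$ or $M^\top$.

Under the null law $\PP_0$, let $M=G$ be standard Gaussian. Under the planted law $\PP_1$, let
\[
M=G+\beta\bar uv^\top .
\]
Here $v$ is uniform on the sphere of radius $\sqrt n$. The vector $\bar u$ equals a standard Gaussian $u\in\R^n$ in one block $t$, chosen in Step 2, and vanishes elsewhere. The variables $G,u,v$ are independent.

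Each block satisfies $\norm{G_t}\le3\sqrt n$ with probability at least $1-e^{-n/2}$, and $|u|\ge\sqrt n/2$ with probability at least $1-e^{-cn}$. So, with probability at least $0.99$ in each case,
\[
\lambda_t\le9n\ \text{ under }\PP_0,\qquad \lambda_t\ge(\sqrt\mu/2-3)^2n>9\kappa n\ \text{ under }\PP_1.
\]
The test $\widehat\lambda_t>9\kappa n$ thus has error at most $\frac13+0.01$ under either law. If $T\le e^{n/4}$, the null bound holds for all blocks at once with probability at least $0.99$. After rescaling $M$, an algorithm for the threshold problem then gives a test with the same errors. No such test exists when $N=0$, so assume $N\ge1$.

\medskip\noindent\emph{Step 2: normal form and choice of block.}
By padding and orthogonalization, we may assume that there are $N$ rounds. Round $j$ consists of a forward query $z_j$ followed by a backward query $y_j$, and each of the two families of queries is orthonormal. Let $P_j$ and $Q_j$ project onto the orthogonal complements of $z_1,\dots,z_j$ and of $y_1,\dots,y_j$, respectively.

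The new information in round $j$ is $a_j=Q_{j-1}Mz_j$ and $b_j=P_jM^\top y_j$. The other components of the answers are already known. Given $(u,v)$ and the past, the unqueried part of $G$ remains standard Gaussian. Under $\PP_1$ we may therefore write
\begin{equation}
\begin{aligned}
a_j&=Q_{j-1}(\beta\nu_j\bar u+g_j),&\nu_j&=\ip v{z_j},\\
b_j&=P_j(\beta\eta_jv+g_j'),&\eta_j&=\ip{\bar u}{y_j},
\end{aligned}
\label{eq:answers}
\end{equation}
with fresh standard Gaussian vectors $g_j,g_j'$. Under $\PP_0$ both signal terms are absent. The \emph{transcript} consists of the algorithm's random seed and these answers.

Let $e_j$ be the squared norm of block $t$ of $y_j$. Summed over all rounds and all blocks, these squared norms equal $N$. Choose $t$ with $\E_0\sum_je_j\le N/T$, and put $W=10N/T$.

We modify the test as follows. If a backward query would make $e_1+\dots+e_j$ exceed $W$, declare the instance planted. Then complete the process \eqref{eq:answers} with this and all later $y_j$ set to zero, and with arbitrary further orthonormal $z_j$. Under $\PP_0$ this happens with probability at most $1/10$. The modified process always has $\sum_je_j\le W$, and its transcript laws satisfy
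\begin{equation}
d_{\rm TV}(\PP_0,\PP_1)\ge\tfrac13-0.02-\tfrac1{10}>\tfrac15 .
\label{eq:tv}
\end{equation}
We will contradict this.

\medskip\noindent\emph{Step 3: the hybrid experiment.}
Let $\Hyb$ be the law obtained from \eqref{eq:answers} by deleting the signal from $b_j$ and keeping it in $a_j$.

Under $\Hyb$, condition on $u$, the seed and all noise vectors. Then $z_j$ is a function of $\nu_1,\dots,\nu_{j-1}$. By induction and rotation invariance, given also $\nu_1,\dots,\nu_j$,
\begin{equation}
P_jv\ \text{ is uniform on the sphere of radius }\Bigl(n-\sum_{i\le j}\nu_i^2\Bigr)^{1/2}\text{ in }\operatorname{range}P_j.
\label{eq:sphere}
\end{equation}
Hence $\nu=(\nu_1,\dots,\nu_N)$ has the law of $N$ fixed coordinates of $v$, and it is independent of $u$, the seed and the noise.

Let $Y$ be the matrix whose $j$th column is block $t$ of $\beta\nu_j\bar u+g_j$. The transcript is a function of $Y$ and of independent randomness. So under $\Hyb$, Lemma~\ref{lem:static} applies to matrices $A,B$ that are functions of the transcript.

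\medskip\noindent\emph{Step 4: transfer from the hybrid to the planted law.}
From now on, expectations and the norm $\norm\cdot_{L^2}$ refer to $\PP_1$ unless marked otherwise. For $0\le j<N$, let $\Hist_j$ be generated by the transcript up to and including $a_{j+1}$. Let $\Hist_N$ be generated by the whole transcript. Note that $y_{j+1}$ and $e_{j+1}$ are $\Hist_j$-measurable.

Put $m_i=\beta\eta_iP_iv$ and $X_j=\mu\sum_{i\le j}\eta_i^2$, so that $\sum_{i\le j}|m_i|^2\le X_j$. Given $(u,v)$ and the past, a forward answer has the same law under $\PP_1$ and $\Hyb$. On $\sigma(u,v)\vee\Hist_j$, the log-likelihood ratio of $\PP_1$ to $\Hyb$ is therefore
\[
\ell_j=\sum_{i\le j}\bigl(\ip{m_i}{b_i}-\tfrac12|m_i|^2\bigr).
\]
Under $\PP_1$ this equals the martingale $\sum_{i\le j}\ip{m_i}{g_i'}$ plus $\frac12\sum_{i\le j}|m_i|^2$. Thus, for any stopping time $\tau\le N$,
\[
\norm{\ell_\tau}_{L^2}\le(\E X_\tau)^{1/2}+\tfrac12\norm{X_\tau}_{L^2}\le1+\norm{X_\tau}_{L^2}.
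\]

Let $\Psi\ge0$ be a function of $(u,v)$ and the history $\Hist_\tau$. Suppose that, for some numbers $\alpha\ge0$ and $\delta>0$, we have $\Hyb(\Psi>\alpha+\delta s)\le Ce^{-s}$ for all $s\ge1$. Then
\[
\E\exp\Bigl(\frac{\Psi-\alpha}{2\delta}-\ell_\tau\Bigr)=\E_\Hyb\exp\Bigl(\frac{\Psi-\alpha}{2\delta}\Bigr)\le C.
\]
The positive part of the exponent on the left thus has bounded $L^2$ norm. Consequently
\begin{equation}
\norm\Psi_{L^2}\le\alpha+C\delta\bigl(1+\norm{X_\tau}_{L^2}\bigr).
\label{eq:transfer}
\end{equation}

\medskip\noindent\emph{Step 5: growth of the overlaps.}
We measure time by the energy that backward queries spend on block $t$. For $0\le w\le W$ let
\[
\tau(w)=\max\{j\le N:e_1+\dots+e_j\le w\},\qquad \varphi(w)=1+\norm{X_{\tau(w)}}_{L^2}.
\]
Each $\tau(w)$ is a stopping time, and $\tau(W)=N$. The function $\varphi$ is nondecreasing, and it is finite because $X_N\le\mu W|u|^2$.

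If $\tau(w)<N$, put $j(w)=\tau(w)+1$ and $\xi_w=\eta_{j(w)}/\sqrt{e_{j(w)}}$; the denominator is positive. Otherwise put $\xi_w=0$. The set of $w$ with $j(w)=i$ is an interval of length $e_i$. It follows that
\[
X_{\tau(w)}\le\mu\int_0^w\xi_{w'}^2\,dw'.
\]
Moreover $\xi_w^2=u^\top Bu$ for an $\Hist_{\tau(w)}$-measurable projection $B$ of rank at most one. By \eqref{eq:u} and \eqref{eq:transfer},
\begin{equation}
\norm{\xi_w^2}_{L^2}\le C\mu\,\varphi(w).
\label{eq:xi}
\end{equation}
Minkowski's inequality now gives $\varphi(w)\le1+C\mu^2\int_0^w\varphi$. By Gr\"onwall's inequality and \eqref{eq:small}, for small $\varepsilon$,
\begin{equation}
\varphi(W)\le e^{C\mu^2W}\le\Gamma,\qquad \mu^2W\le\Gamma,\qquad\text{where }\Gamma=(n/\mu^2)^{1/4}.
\label{eq:growth}
\end{equation}

\medskip\noindent\emph{Step 6: the transcripts are close.}
Suppose $m$ is a random vector independent of a standard Gaussian $g$. The density of $m+g$ relative to that of $g$ is $h(y)=\E e^{\ip my-|m|^2/2}$, and $\nabla\log h(y)=\E[m\mid m+g=y]$. By (F1), the divergence of $m+g$ from $g$ is at most $\frac12\E\,|\E[m\mid m+g]|^2$.

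Apply this to each answer in \eqref{eq:answers}, conditionally on the preceding transcript. By the chain rule,
\[
2D_{\rm KL}(\PP_1\|\PP_0)\le S_{\rm f}+S_{\rm b},
\]
where the divergence is between transcript laws and
\[
S_{\rm f}=\beta^2\,\E\,\norm{\E[u\nu^\top\mid\Hist_N]}_F^2,\qquad
S_{\rm b}=\sum_j\E\,\bigl|\E[m_j\mid\text{transcript through }b_j]\bigr|^2.
\]
In $S_{\rm f}$ we dropped the projections $Q_{j-1}$ and then conditioned on the whole transcript. By Jensen's inequality, this can only increase the sum.

\emph{Forward answers.} Let $\Sigma_u=\E[uu^\top\mid\Hist_N]$ and $\Sigma_\nu=\E[\nu\nu^\top\mid\Hist_N]$. Let $(u',\nu')$ be a conditionally independent copy of $(u,\nu)$. The Cauchy--Schwarz inequality gives
\[
\norm{\E[u\nu^\top\mid\Hist_N]}_F^2=\E[\ip u{u'}\ip\nu{\nu'}\mid\Hist_N]\le\norm{\Sigma_u}_F\norm{\Sigma_\nu}_F.
\]
The matrix $B=\Sigma_u/\norm{\Sigma_u}_F$ is a fixed function of the transcript. It satisfies
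\[
\norm B\le1,\qquad \tr B\le\sqrt n,\qquad \mu\tr_NB\le\mu\sqrt N\le\sqrt n,
\]
and $\norm{\Sigma_u}_F=\E[u^\top Bu\mid\Hist_N]$. By \eqref{eq:u}, \eqref{eq:transfer} at time $N$, and \eqref{eq:growth},
\[
\bigl(\E\norm{\Sigma_u}_F^2\bigr)^{1/2}\le\norm{u^\top Bu}_{L^2}\le C(\sqrt n+\mu\Gamma)\le C\sqrt n.
\]
The same argument with \eqref{eq:nu} gives $(\E\norm{\Sigma_\nu}_F^2)^{1/2}\le C(\sqrt N+\Gamma)$. Therefore
\[
S_{\rm f}\le\frac{C\mu}{\sqrt n}(\sqrt N+\Gamma)=C\Bigl(\frac{\mu^2N}n\Bigr)^{1/2}+C\Bigl(\frac{\mu^2}n\Bigr)^{1/4}\le C\varepsilon^{1/4}.
\]

\emph{Backward answers.} Let $z_j'\in\operatorname{range}P_j$ be a unit vector parallel to the $j$th conditional mean in $S_{\rm b}$, chosen as a function of the transcript through $b_j$. Put $\zeta_w=\ip v{z_{j(w)}'}$ if $\tau(w)<N$, and $\zeta_w=0$ otherwise. By Jensen's inequality,
\[
S_{\rm b}\le\beta^2\,\E\sum_j\eta_j^2\ip v{z_j'}^2=\beta^2\int_0^W\E[\xi_w^2\zeta_w^2]\,dw.
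\]
Under $\Hyb$, both $z_j'$ and the event $\{j(w)=j\}$ are determined by the variables conditioned on in \eqref{eq:sphere}. Since $n-j\ge n/2$, this gives $\Hyb(\zeta_w^2>Cs)\le Ce^{-s}$. Then \eqref{eq:transfer} at time $N$ gives $\norm{\zeta_w^2}_{L^2}\le C\Gamma$. Combining this with \eqref{eq:xi} and \eqref{eq:growth},
\[
S_{\rm b}\le C\mu^2W\,\Gamma^2/n\le C\Gamma^3/n\le Cn^{-1/4}\le C\varepsilon^{1/4}.
\]

Thus $D_{\rm KL}(\PP_1\|\PP_0)\le C\varepsilon^{1/4}$. For small $\varepsilon$, Pinsker's inequality contradicts \eqref{eq:tv}.
\end{proof}

\begin{remark}[Scope of the access model]
The logits \eqref{eq:model} are affine in the weights. Evaluating the model at any other weights, including a quantized copy at any bit-width, is therefore simulated by one product with $M$. A gradient of any function of the logits, at any weights, takes two products. A Hessian--vector product takes three. Theorem~\ref{thm:lower} remains true, with a smaller constant, when all these operations are allowed.
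\end{remark}

\section{The Cost of the Spectral Signal}
\label{sec:main}

\begin{theorem}[Optimal number of passes]
\label{thm:main}
There are absolute constants $\kappa_0,c,C$ such that, for all $T\ge1$, $\kappa\ge\kappa_0$ and $r\ge C\kappa^2$,
\[
c\,\frac{\min\{r,T\log(r/\kappa^2)\}}{\kappa^2}\;\le\;\Cost(r,T,\kappa)\;\le\;C\,\frac{\min\{r,T\log r\}}{\kappa^2}+C\log(rT).
\]
If also $\kappa\le\min\{\sqrt T,r^{1/3}\}$ and $T\le\exp(r^{1/3})$, then
\[
\Cost(r,T,\kappa)=\Theta\Bigl(\frac{\min\{r,\;T\log r\}}{\kappa^2}\Bigr).
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}, since effective rank is at most rank.

For the upper bound, first apply Proposition~\ref{prop:forward} with $k=\lceil C(r/\kappa^2+\log 2T)\rceil$ and output $2\Lambda_t$. A union bound over tokens shows that this is a $\kappa$-monitor when $\kappa_0$ is large. This suffices if $T>r$.

If $T\le r$, we have a second option. Divide the tokens into $\lceil T/m\rceil$ groups of size at most $m=\lfloor c\kappa^2\rfloor\ge1$. Apply Theorem~\ref{thm:shared} to each group with $R=\lceil\log(18rT)\rceil$, and output a suitable constant multiple of $\bar s_t$. The total failure probability is at most $6Te^{-R}\le1/3$, and the number of passes is at most $C(1+T/\kappa^2)\log r$. Use the cheaper of the two monitors.

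Under the additional hypotheses, $\log(r/\kappa^2)\ge\frac13\log r$ and $r/\kappa^2\ge r^{1/3}\ge c\log(rT)$. If the minimum is attained by $T\log r$, then $T\le r$, so $T\log r/\kappa^2\ge\log r\ge\frac12\log(rT)$. In both cases the additive term is absorbed.
\end{proof}

For $T\ge r/\log r$ in this range, the online monitor of Section~\ref{sec:forward} is optimal up to a constant factor. This holds even against algorithms that see the whole sequence and backpropagate adaptively. For shorter sequences the shared power iteration is optimal.

One might try to avoid this cost by monitoring a smoother statistic, such as the Schatten norm $(\tr F_t^q)^{1/q}$. The cost changes from logarithmic to polynomial as soon as $q$ exceeds $2$.

\begin{corollary}[Other spectral signals]
\label{cor:schatten}
All $T$ Frobenius norms $\norm{F_t}_F$ can be approximated within a factor $2$, with probability $2/3$, by $O(\log 2T)$ forward passes. For fixed $q>2$, the same task for $(\tr F_t^q)^{1/q}$ requires $\Omega(n^{1-2/q})$ passes as $n=\min\{d,|\Vocab|-1,T\}\to\infty$.
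\end{corollary}

\begin{proof}
For independent standard Gaussians $z,z'$, the variable $\ip{J_tz}{J_tz'}^2$ has mean $\norm{F_t}_F^2$ and second moment at most $9\norm{F_t}_F^4$. A median of means proves the first claim.

If $\operatorname{rank}F_t\le n$, then $\lambda_t\le(\tr F_t^q)^{1/q}\le n^{1/q}\lambda_t$. The second claim follows from Theorem~\ref{thm:lower} with $r=n$ and $\kappa=2n^{1/q}$.
\end{proof}

\section{Limitations}

First, the lower bound is a worst-case bound on the number of passes. It does not rule out a faster method that inspects the internal structure of a particular architecture. We also do not count the arithmetic between passes.

Second, the approximation factor is at least an absolute constant, which we have not optimized. The cost of a factor $1+\varepsilon$ remains open. Outside the range in Theorem~\ref{thm:main}, the two bounds can differ by logarithmic terms.

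Third, Remark~\ref{rem:quant} concerns linear response. Forward-mode differentiation computes that response exactly, but finite differences between coarsely quantized copies need not approximate it well. Measurements of this discrepancy are reported in \cite{luni}.

Fourth, the shared power iteration processes a group of tokens after they have been generated. Only the forward-only monitor runs without delay.

Fifth, we report no experiments. Whether $\lambda_t$ is a useful indicator of anomalous generation, and how large $r_t$ is in deployed models, are empirical questions.

\section{Conclusion}

Monitoring the dominant Fisher eigenvalue at every token within a factor $\kappa$ costs order $\min\{r,T\log r\}/\kappa^2$ passes, throughout the range of Theorem~\ref{thm:main}. This determines what a surrogate of the kind sought in \cite{ak} can guarantee for general models. Short sequences are best handled by sharing one power iteration among order $\kappa^2$ tokens. For long sequences, the response to independent weight noise is already optimal. When only logarithmically many passes are available, the Frobenius norm can be monitored accurately in general, and the dominant eigenvalue cannot.

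\end{document}
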